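# BEATING THE BIRTHDAY BOUND WITH A LEARNED COUNTSKETCH IS NP-HARD

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A CountSketch compresses a matrix by hashing its rows into $m$ buckets. With a random hash function it can need about $k^2$ buckets to preserve rank $k$, because of the birthday paradox. A hash function fitted to training data may need only $k$. We show that, in the worst case, a polynomial-time learner secures almost none of this gain unless P = NP.

Fix a sufficiently large rank $k$ and any constant $m\ge 2k$, and consider low-rank approximation or multiple-response regression. Suppose some CountSketch with $4k$ rows has zero error on every training matrix. It is then NP-hard to find an $m$-row CountSketch whose training error is below $m^{-C/k}$ times that of the classical random sketch, for an absolute constant $C$. On our class of inputs, this exponent is tight up to a constant when $m\ge k^2$. It is also NP-hard to obtain any finite approximation ratio on more than an $e^{-k^2/2m}+o_k(1)$ fraction of the training set. Random hashing attains this fraction.

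Both bounds follow from one reduction, based on the recent 4-to-1 games theorem, under which every hash function with boundedly many buckets behaves like an oblivious one. We also apply it to subspace embeddings, to selection among several sketches, and to sketches of any sparsity with boundedly many distinct columns.

## 1 INTRODUCTION

Many randomized algorithms are run repeatedly on similar inputs. This suggests replacing their random choices with choices tuned on past data. For linear sketches, Indyk et al. (2019) did so by training the non-zero values of a CountSketch. Liu et al. (2020) added a stage that chooses the *positions* of these values. They reported large empirical gains over the classical sketch for regression and low-rank approximation (LRA), and proved constant-factor gains for two input distributions.

Positions offer much more than a constant factor in principle. If a matrix has $k$ essential rows, a random CountSketch needs $\Omega(k^2)$ buckets to keep them apart, and no choice of values repairs a collision. Well-chosen positions need $k$ buckets. Li et al. (2023) use this example to motivate learning positions.

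Liu et al. choose positions greedily, since exhaustive search is too slow. We ask how far any efficient replacement for their greedy stage could go. We give the learner the whole input distribution, promise that a small error-free sketch exists, and allow it to output a much larger sketch.

**Our results.** All parameters other than the number of input rows and the size of the training set are fixed constants, and $k$ is sufficiently large. "Cannot" means that the task is NP-hard.

- **Training error.** Given that $4k$ rows suffice for zero error, a learner with $m\ge2k$ rows cannot get below $m^{-C/k}$ times the classical error. For $m=\mathrm{poly}(k)$ this factor is $1-O(\log k/k)$. Halving the classical error requires $2^{\Omega(k)}$ rows (Theorem 4.1).
- **Number of rows.** Under the same promise, a learner cannot exceed the birthday success probability by more than $o_k(1)$. It needs $\Omega(k^2)$ rows to succeed on half the inputs even if exactly $k$ rows suffice (Theorem 4.1, Corollary 4.2).
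- **Comparison steps.** Running $J$ learned sketches and keeping the best one for each input still requires $\Omega(k^2/\log(Jk))$ rows per sketch (Corollary 4.3).
- **Subspace embeddings.** The classical size $\Theta(k^2/\epsilon^2)$ cannot be improved at failure rate $1/20$, even if $O(k/\epsilon)$ rows give zero distortion (Theorem 4.5).
- **Arbitrary sparsity.** On hard training sets, any sketch with at most $M$ distinct columns can be simulated by an oblivious sketch, up to statistical distance $\eta$. Here the promised lossless sketch has $O(k\log M/\eta)$ rows (Theorem 4.6).

The main difficulty is that a sketch fails on a matrix through the *joint* behavior of $k$ hash values. A bound on the expected number of colliding pairs is not enough, since the collisions could be concentrated in a few buckets or a few matrices. We therefore control the joint law. The hash values cannot be made independent, or even pairwise independent, because the promised sketch has no collisions. We instead compare their probabilities with product probabilities, losing a little in the exponent.

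These are worst-case results, and they do not conflict with gains on particular data sets. They show that a guarantee for learned positions needs assumptions beyond the existence of a good sketch.

**Related work.** Nelson & Nguyên (2014) and Li & Liu (2022) prove lower bounds for oblivious sparse sketches. On their distributions no good fixed sketch exists, so there is nothing to learn. Bartlett et al. (2022) and Sakaue & Oki (2022) study the sample complexity of sketch learning. We know of no earlier inapproximability result for learning positions.

The closest work concerns maximum colorable subgraphs (Khot et al., 2007; Guruswami & Sinop, 2013; Nakajima & Živný, 2023). The last paper shows that, in an almost $q$-colorable graph, it is NP-hard to find an $m$-coloring with monochromatic fraction below $1/m-O(\log m/(qm))$, for $m=o(e^{q^{1/3}})$. This is a statement about pairs. Our reduction controls tuples of $\Theta(q)$ indices and allows any constant $m$.

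Theorem 3.2 is similar in spirit to the "useless predicates" of Austrin & Håstad (2013), which rely on independent or positively correlated pairs. Bhattiprolu et al. (2015) study promises like ours when the output has two colors.

We use several known techniques. Our gadget extends the disjoint-pairs gadget of Dinur et al. (2009) to many queries, and our decoding by influences is standard. Lemma A.2 is a discrete analogue of the Gaussian Hölder and reverse Hölder inequalities of Chen et al. (2015). Its proof uses smoothing as in Mossel (2010) and a coordinate-by-coordinate Taylor expansion as in De et al. (2013).

## 2 PRELIMINARIES

**Definition 2.1 (CountSketch).** *A* CountSketch *with $m$ rows is a matrix $S\in\mathbb R^{m\times n}$ whose $i$-th column is $v_ie_{h(i)}$, for positions $h:[n]\to[m]$ and values $v\in\mathbb R^n$. The* classical *CountSketch has independent uniform positions and independent uniform values in $\{\pm1\}$.*

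**Definition 2.2 (Coordinate matrix).** *For a tuple $I=(i_1,\dots,i_k)$ of distinct indices in $[n]$, let $A_I=[e_{i_1},\dots,e_{i_k}]\in\mathbb R^{n\times k}$ and $h(I)=(h(i_1),\dots,h(i_k))$.*

**Definition 2.3 ($d$-to-1 game).** *A game consists of vertex sets $U,W$, a distribution on edges $e=(u,w)\in U\times W$ (parallel edges are allowed), and a map $\pi_e:[R]\to[L]$ for each edge. Every fiber of $\pi_e$ has size at most $d$. A labeling $\Lambda$ gives labels in $[L]$ to $U$ and labels in $[R]$ to $W$. It satisfies $e$ if $\pi_e(\Lambda(w))=\Lambda(u)$. The* value *of the game is the largest probability that a labeling satisfies a random edge.*

**Theorem 2.4 (Fei et al., 2026).** *For every $s>0$ there are $L,R$ such that it is NP-hard to distinguish 4-to-1 games of value $1$ from those of value at most $s$.*

**Notation.** A training set is an explicit list, possibly with repetitions. Distance between distributions means total variation distance.

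For a function $f$ on a product of uniform spaces, $\mathrm{Inf}_\ell(f)$ is the expected variance of $f$ in coordinate $\ell$. In the orthogonal Efron–Stein decomposition $f=\sum_Y f^Y$, it equals $\sum_{Y\ni\ell}\|f^Y\|_2^2$.

On $[q]^N$, the noise operator $T_\gamma$ keeps each symbol with probability $\gamma$ and otherwise resamples it. We use the following consequence of the General Hypercontractivity Theorem (O'Donnell, 2014, Chapter 10). For every $q$ and $\gamma\in(0,1)$ there is $\kappa\in(0,1]$, independent of $N$, such that

$$\|T_\gamma f\|_{2+\kappa}\le\|f\|_2\quad\text{for all } f:[q]^N\to\mathbb R. \tag{2.1}$$

## 3 FRAMEWORK

We first state what it means for hash values to look oblivious. We then construct training sets on which they must do so. All proofs are in the appendix.

**Definition 3.1 (Near-independence).** *Let $(C_1,\dots,C_t)$ be an exchangeable random element of $[m]^t$, and let $\mu$ be the law of $C_1$. Its law is* $a$-near-independent *if, for all $r\le t$ and $c_1,\dots,c_r\in[m]$, with $p=\prod_{j\le r}\mu(c_j)$,*

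$$p^{1+ar}\ \le\ \Pr[C_1=c_1,\dots,C_r=c_r]\ \le\ p^{1-a}. \tag{3.1}$$

*The left inequality is required only when $ar\le1$.*

### CONSTRUCTING THE TRAINING SET

Fix $d$ and a tuple length $t\ge2$. Put $q=\max(dt,t+1)$ and $\Omega=[q]^d$. For a word $x\in\Omega$, let $\bar x$ be its set of symbols.

**Stage 1: Words with disjoint symbols.** Draw $Y_1,\dots,Y_t\in\Omega$ independently and uniformly. Draw a uniform injection $\iota$ from $\{(j,z):z\in\bar Y_j\}$ into $[q]$. Obtain $X_j$ from $Y_j$ by replacing each symbol $z$ with $\iota(j,z)$.

Let $\nu$ be the law of $(X_1,\dots,X_t)$. It is exchangeable, each $X_j$ is uniform on $\Omega$, and the sets $\bar X_j$ are pairwise disjoint.

**Stage 2: Tuples of row indices.** Take a $d$-to-1 game. For each edge $e$, fix an injection $\tilde\pi_e:[R]\to[L]\times[d]$ whose first component is $\pi_e$. We view $x\in\Omega^L$ as a map $[L]\times[d]\to[q]$, so that $x\circ\tilde\pi_e\in[q]^R$.

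The row indices are the elements of $W\times[q]^R\times[Z]$, where $Z$ is a large constant. The last component serves only to keep the indices in a tuple distinct.

---

**Algorithm 1** SAMPLE-TUPLE

1. Draw $u\in U$ as the endpoint of a random edge.
2. Draw edges $e_j=(u,w_j)$, $j\in[t]$, independently conditioned on $u$.
3. Draw $X_1,\dots,X_t\in\Omega^L$ by sampling $(X_{1,\ell},\dots,X_{t,\ell})\sim\nu$ independently for each $\ell\in[L]$.
4. Draw distinct tags $z_1,\dots,z_t\in[Z]$ uniformly.
5. **Return** the tuple with entries $i_j=(w_j,\ X_j\circ\tilde\pi_{e_j},\ z_j)$.

---

### GUARANTEES OF THE REDUCTION

**Theorem 3.2 (Main reduction).** *For every $d$ there are constants $K\ge1$ and $t_0\ge4K$ with the following property. For all $t\ge t_0$, $M\ge1$ and $\delta\in(0,1)$ there is $s>0$ such that, for any fixed $L,R$, a polynomial-time algorithm maps $d$-to-1 games to lists $\mathcal T$ of $t$-tuples of distinct indices in $[n]$, and:*

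1. *If the value is at least $1-\xi$, some $h:[n]\to[q]$ is injective on at least a $1-2t\xi$ fraction of the tuples.*
2. *If the value is at most $s$, then for every $m\le M$ and every $h:[n]\to[m]$, the law of $h(I)$ for uniform $I\in\mathcal T$ is within $\delta$ of a mixture of $(K/t)$-near-independent laws on $[m]^t$.*

Below we combine this with Theorem 2.4, taking $d=4$ and $\xi=0$.

## 4 INSTANTIATIONS

### 4.1 LEAST-SQUARES REGRESSION AND LOW-RANK APPROXIMATION

We use the training objectives of Liu et al. For multiple-response regression, the objective is $\|A(SA)^\dagger SB-B\|_F^2$. For LRA it is $\|[AV]_kV^\top-A\|_F^2$, where $V$ is an orthonormal basis of the row space of $SA$ and $[\cdot]_k$ is the best rank-$k$ approximation.

Take $A=B=A_I$. Both problems have optimum zero. Since $A_I$ has orthonormal columns, both objectives equal

$$\mathrm{err}(S,I)=k-\operatorname{rank}(SA_I)\ \ge\ k-|\{h(i_1),\dots,h(i_k)\}|, \tag{4.1}$$

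with equality if all values are non-zero. A finite approximation ratio is therefore the same as zero error. The lower bound in (4.1) also holds for the two-sided LRA algorithm, whose output lies in the row space of $SA$.

On every coordinate matrix, the classical CountSketch has expected error

$$\Delta(k,m)=k-m\bigl(1-(1-1/m)^k\bigr),\qquad \Bigl(1-\frac{k}{3m}\Bigr)\frac{\binom k2}{m}\le\Delta(k,m)\le\frac{\binom k2}{m}. \tag{4.2}$$

It has zero error with probability $e^{-k^2/2m}+o(1)$. Here and below, $o(1)$ tends to zero as $k\to\infty$, uniformly in the other parameters.

**Theorem 4.1 (Hardness of learning positions).** *There are absolute constants $C,k_0$ such that, for all fixed $k\ge k_0$ and $M$, it is NP-hard to distinguish the following cases for a training set of $n\times k$ coordinate matrices.*

**Yes:** *Some CountSketch with $4k$ rows has zero error on every training matrix.*

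**No:** *Every CountSketch with $m\le M$ rows satisfies all of the following.*

- *(a) If $m\ge2k$, its average error is at least $m^{-C/k}\Delta(k,m)$.*
- *(b) It has zero error on at most an $e^{-k^2/2m}+o(1)$ fraction of the training set.*
- *(c) That fraction is also at most $m^Ce^{-k(k-1)/4m}+1/(4M)$.*

Training error can be computed in polynomial time. A learner that violates (a), (b) or (c) on all Yes instances therefore decides an NP-hard problem.

At the cost of a constant in the exponent, the promised sketch can have the smallest possible size.

**Corollary 4.2 ($k$ rows versus $k^2$ rows).** *For fixed large $k$ and fixed $M$, it is NP-hard to distinguish the following cases. In the first, a CountSketch with $k$ rows has zero error on every training matrix. In the second, every CountSketch with $m\le M$ rows has zero error on at most an $e^{-k^2/32m}+o(1)$ fraction.*

Liu et al. compare two sketches on each input and use the better one. Even an exact comparison among many sketches helps little.

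**Corollary 4.3 (Best of $J$ sketches).** *In the No case of Theorem 4.1, take $J\le M$ CountSketches with $m\le M$ rows each. If, on at least half of the training matrices, one of them has zero error, then $m=\Omega(k^2/\log(Jk))$.*

**Remark 4.4.** Theorem 3.2 accepts other starting points, with only the constants changed in the No case of Theorem 4.1.

- The 2-to-1 theorem with imperfect completeness (Khot et al., 2023) gives hardness of value $1-\xi$ versus $s$, for all $\xi,s>0$. It yields a Yes case with $2k$ rows and arbitrarily small average error. This version uses no recent preprint.
- The preprint of OpenAI (2026a) gives value $1$ versus $s$ for $d=2$. It yields $2k$ rows and zero error.
- The preprint of OpenAI (2026b) gives value $1-\xi$ versus $s$ for $d=1$. It yields $k+1$ rows and arbitrarily small average error.

Liu et al. train their $k$-means sketch with the LRA objective, so that training problem is covered as well. We make no claim about the resulting clustering cost.

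### 4.2 SUBSPACE EMBEDDINGS

For $A$ with orthonormal columns, $S$ is an *$\epsilon$-embedding* if $\|(SA)^\top SA-\mathrm{Id}\|_2\le\epsilon$. Embedding properties underlie the regression analysis of Liu et al., and Li et al. (2023) train for them directly.

**Theorem 4.5 (Hardness of learning embeddings).** *Fix $k$ above an absolute constant, and fix $0<\epsilon<1/2$. For a training set of $n\times k$ matrices with orthonormal columns, it is NP-hard to distinguish the following cases.*

**Yes:** *Some CountSketch with at most $2k/\epsilon$ rows is a $0$-embedding for every training matrix.*

**No:** *Every CountSketch with at most $k^2/(300\epsilon^2)$ rows fails to be an $\epsilon$-embedding for at least $1/20$ of the training set.*

### 4.3 SKETCHES OF ARBITRARY SPARSITY

The preceding results concern one non-zero entry per column. They do not apply to a concatenation of several CountSketches. The next result has no sparsity restriction.

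**Theorem 4.6 (Oblivious simulation).** *Fix $k\ge1$, $M\ge2$ and $\eta\in(0,1)$. For a training set of $n\times k$ coordinate matrices, it is NP-hard to distinguish the following cases.*

**Yes:** *Some CountSketch with $O(k\log M/\eta)$ rows is a $0$-embedding for every training matrix.*

**No:** *For every matrix $S$ with at most $M$ distinct columns, there is a random matrix $\tilde S$ of the same shape, built from columns of $S$, with the following property. For every fixed $k$-tuple $I_0$ of distinct indices, the law of $\tilde SA_{I_0}$ is within $\eta$ of the law of $SA_I$ for a random training matrix $A_I$.*

Thus, whatever property $SA_I$ has on average over the training set, $\tilde S$ achieves on *every* placement of $k$ non-zero rows, losing at most $\eta$ in probability. For sketches with $m$ rows, $z$ non-zeros per column and $b$-bit entries, $\log M=O(z(b+\log m))$.

## 5 EVALUATION OF THE BOUNDS

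We compare each lower bound with an efficient method. Except in the first row of the table, that method ignores the training data.

Table 5.1: Tightness of the lower bounds

| Quantity | Limit on efficient learners | Attained by |
|---|---|---|
| Error on coordinate matrices, $m\ge k^2$ | $m^{-\Theta(1/k)}\Delta(k,m)$ | Proposition 5.1 |
| Fraction of coordinate matrices with zero error | $e^{-k^2/2m}+o(1)$ | Classical CountSketch |
| Rows for best of $J$ on coordinate matrices, $k\le J\le2^k$ | $\Theta(k^2/\log J)$ | $J$ classical CountSketches |
| Rows for an $\epsilon$-embedding | $\Theta(k^2/\epsilon^2)$ | Classical CountSketch (Nelson & Nguyên, 2013) |

For the third row, take $m\ge\max(2k,k^2/\ln J)$. Each classical sketch succeeds with probability at least $e^{-k^2/m}\ge1/J$. One of $J$ independent sketches therefore succeeds with probability at least $1-1/e$.

The first row uses the hyperplane rounding of Karger et al. (1998), which Nakajima & Živný (2023) also apply to colorings with many colors.

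**Proposition 5.1 (Matching learner).** *There is an absolute constant $c>0$ such that the following holds for large $k$ and $m\ge k^2$. On every Yes instance of Theorem 4.1, a randomized polynomial-time algorithm finds an $m$-row CountSketch with expected average error at most $m^{-c/k}\Delta(k,m)$.*

## A APPENDIX

### A.1 CORRESPONDING TO SECTION 3: THE REDUCTION

**Lemma A.1.** *For every $d$ there are $K\ge1$ and $t_0\ge4K$ such that the following holds for $t\ge t_0$, $a=K/t$ and $(X_1,\dots,X_t)\sim\nu$.*

*(i) For all $r\le t$ and mean-zero $\phi_1,\dots,\phi_r:\Omega\to\mathbb R$,*

$$\Bigl(1-\frac{ar}2\Bigr)\sum_j\|\phi_j\|_2^2\ \le\ \mathbb E\Bigl(\sum_j\phi_j(X_j)\Bigr)^2\ \le\ \Bigl(1+\frac a2\Bigr)\sum_j\|\phi_j\|_2^2.$$

*(ii) There is $\rho=\rho(d,t)<1$ such that $\|\mathbb E[\phi(X_j)\mid X_{-j}]\|_2\le\rho\|\phi\|_2$ for all mean-zero $\phi$. Here $X_{-j}$ denotes the other $t-1$ words.*

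*Proof:* (i) Implied constants depend only on $d$. Condition on which entries of $X_1$ are equal to each other, and likewise for $X_2$. The pair is then uniform among disjoint words with these patterns. So its density with respect to the uniform measure on $\Omega^2$ is

$$Q(x,y)=\mathbf 1[\bar x\cap\bar y=\emptyset]\ \frac{\binom q{|\bar y|}}{\binom{q-|\bar x|}{|\bar y|}}=\mathbf 1[\bar x\cap\bar y=\emptyset]\Bigl(1+\frac{|\bar x||\bar y|}q+O(q^{-2})\Bigr).$$

Let $N(x,y)=|\bar x\cap\bar y|-|\bar x||\bar y|/q$. This is the Gram kernel of the vectors $\mathbf 1_{\bar x}-(|\bar x|/q)\mathbf 1\in\mathbb R^q$, so it is positive semidefinite. Write $Q=1-N+H$. For fixed $x$ and uniform $y$ there are three cases.

- The words share no symbol. Then $|H|=O(q^{-2})$.
- They share one symbol. This has probability $O(q^{-1})$, and then $|H|=O(q^{-1})$.
- They share more. This has probability $O(q^{-2})$, and then $|H|=O(1)$.

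Hence $\max_x\mathbb E_y|H(x,y)|=O(q^{-2})$. Similarly, $\max_x\mathbb E_y|N(x,y)|=O(q^{-1})$. Both kernels are symmetric, so these bounds also hold for their operator norms on $L^2(\Omega)$.

Put $\Sigma=\sum_j\|\phi_j\|_2^2$. Since the $\phi_j$ have mean zero,

$$\mathbb E\Bigl(\sum_j\phi_j(X_j)\Bigr)^2-\Sigma=\sum_{i\ne j}\langle\phi_i,(H-N)\phi_j\rangle.$$

The right side is at least $-r(\|N\|+\|H\|)\Sigma$. Positive semidefiniteness gives $-\sum_{i\ne j}\langle\phi_i,N\phi_j\rangle\le\sum_j\langle\phi_j,N\phi_j\rangle$, so the right side is at most $(\|N\|+t\|H\|)\Sigma$. Since $q\ge t$, both claims follow for large enough $K$.

(ii) By compactness, it suffices to show that $\phi$ is constant whenever conditioning preserves its norm. In that case $\phi(X_j)$ is determined by $X_{-j}$.

Let $x,x'$ differ in one entry. Together they use at most $d+1$ symbols. Since $q\ge t+d$, at least $t-1$ symbols remain. Form $t-1$ constant words from distinct remaining symbols. This value of $X_{-j}$ has positive probability together with $X_j=x$, and also with $X_j=x'$. So $\phi(x)=\phi(x')$, and $\phi$ is constant. $\square$

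In the next lemma, the $X_j\in\Omega^L$ are drawn as in Algorithm 1. Influences refer to the $L$ words, while $T_\gamma$ acts on the $dL$ symbols.

**Lemma A.2.** *Fix $d,t,a$ as in Lemma A.1. For every $\zeta>0$ there are $\gamma\in(0,1)$ and $\tau>0$, independent of $L$, with the following property. Let $r\le t$, and let $g_1,\dots,g_r:\Omega^L\to[0,1]$ satisfy $\mathrm{Inf}_\ell(T_\gamma g_j)\le\tau$ for all $j,\ell$. Then, with $p=\prod_j\mathbb Eg_j$,*

$$p^{1+ar}-\zeta\ \le\ \mathbb E\prod_jg_j(X_j)\ \le\ p^{1-a}+\zeta,$$

*where the left inequality is claimed for $ar\le1$.*

*Proof:* **Smoothing.** Decompose $g_j=\sum_{Y\subseteq[L]}g_j^Y$. The operator $T_{\gamma^2}$ preserves the component space indexed by $Y$, and has eigenvalues in $[\gamma^{2d|Y|},1]$ there.

Conditioning on $X_{-j}$ is a tensor power of the operator in Lemma A.1(ii). It maps different component spaces to orthogonal spaces, and has norm at most $\rho^{|Y|}$ on the space indexed by $Y$. Therefore

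$$\bigl\|\mathbb E[(g_j-T_{\gamma^2}g_j)(X_j)\mid X_{-j}]\bigr\|_2\le\sup_{i\ge0}\rho^i(1-\gamma^{2di}).$$

The right side tends to $0$ as $\gamma\to1$. Replace the $g_j$ by $T_{\gamma^2}g_j$ one at a time. The other factors are bounded by $1$, so we can fix $\gamma$ such that $\mathbb E\prod_jg_j(X_j)$ changes by at most $\zeta/4$ in total.

Next put $f_j=\omega+(1-\omega)T_{\gamma^2}g_j$. Fix $\omega>0$ so small that this changes the expected product by at most another $\zeta/4$, and changes $p^{1-a}$ and $p^{1+ar}$ by at most $\zeta/4$. It remains to prove the lemma for the $f_j$ with error $\zeta/4$.

**Exposing the coordinates.** Let $F_{j,\ell}=\mathbb E[f_j(X_j)\mid X_{j,1},\dots,X_{j,\ell}]\in[\omega,1]$. Write

$$F_\ell=(F_{j,\ell})_{j\le r},\qquad D_{j,\ell}=F_{j,\ell}-F_{j,\ell-1},\qquad \phi_j=D_{j,\ell}/F_{j,\ell-1}.$$

For $\theta\in\{1-a,\,1+ar\}$ let $\Phi(y)=\prod_jy_j^\theta$. Its third derivatives are bounded on $[\omega,1]^r$, so Taylor's theorem gives

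$$\Phi(F_\ell)=\Phi(F_{\ell-1})\Bigl[1+\theta\sum_j\phi_j+\frac\theta2\Bigl(\theta\bigl(\sum_j\phi_j\bigr)^2-\sum_j\phi_j^2\Bigr)\Bigr]+O_{t,\omega}\Bigl(\sum_j|D_{j,\ell}|^3\Bigr).$$

Condition on the first $\ell-1$ coordinates of all the $X_j$. Each $\phi_j$ is then a mean-zero function of $X_{j,\ell}$, so the linear term has mean zero. Lemma A.1(i) gives the sign of the quadratic term.

- For $\theta=1-a$, its mean is at most $0$, because $(1-a)(1+a/2)\le1$.
- For $\theta=1+ar$ with $ar\le1$, its mean is at least $0$, because $(1+ar)(1-ar/2)\ge1$.

Sum over $\ell$ and use $f_j^{1+ar}\le f_j\le f_j^{1-a}$. This gives both inequalities with error $O_{t,\omega}\bigl(\sum_{j,\ell}\mathbb E|D_{j,\ell}|^3\bigr)$.

**The remainder.** Let $G_{j,\ell}$ be the $\ell$-th martingale difference of $T_\gamma g_j$. Then

$$\|G_{j,\ell}\|_2^2\le\mathrm{Inf}_\ell(T_\gamma g_j)\le\tau,\qquad\sum_\ell\|G_{j,\ell}\|_2^2\le1.$$

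Noise commutes with averaging over coordinates, so $D_{j,\ell}=(1-\omega)T_\gamma G_{j,\ell}$. Using $|D_{j,\ell}|\le1$ and (2.1),

$$\sum_{j,\ell}\mathbb E|D_{j,\ell}|^3\le\sum_{j,\ell}\mathbb E|D_{j,\ell}|^{2+\kappa}\le\sum_{j,\ell}\|G_{j,\ell}\|_2^{2+\kappa}\le t\,\tau^{\kappa/2}.$$

For small enough $\tau$, the error is at most $\zeta/4$. $\square$

*Proof of* **Theorem 3.2.** **Parameters.** The exchangeable laws on $[m]^t$ form a compact set, and all terms in (3.1) are continuous in the law. Hence there is $\zeta>0$ such that, for all $m\le M$, any exchangeable law satisfying (3.1) up to additive error $\zeta$ is within $\delta/4$ of an $a$-near-independent law.

Take $\gamma,\tau$ from Lemma A.2 for this $\zeta$, and set

$$Z=\Bigl\lceil\frac{4t^2}\delta\Bigr\rceil,\qquad B=\frac{2dM}{\tau(1-\gamma)},\qquad s=\frac{\delta\tau}{8dB}.$$

**The list.** The output law of Algorithm 1 has polynomial support size $N_0$, and its probabilities are computable in polynomial time. List a tuple of probability $x$ exactly $\lfloor xN_0\lceil4/\delta\rceil\rfloor$ times. This increases each probability by a factor of at most $1/(1-\delta/4)\le2$, and so changes the law by at most $\delta/4$.

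**Part 1.** Given a labeling $\Lambda$ of value at least $1-\xi$, put $h(w,y,z)=y_{\Lambda(w)}$. In Algorithm 1, all $t$ edges are satisfied with probability at least $1-t\xi$. When they are, $h(i_j)$ is a symbol of the word $X_{j,\Lambda(u)}$. These words have disjoint symbols, so $h$ is injective on the tuple. Rounding at most doubles the failure probability.

**Part 2.** Fix $h:[n]\to[m]$. Making the tags independent changes the law by at most $t^2/Z\le\delta/4$. Define

$$f_{w,c}(y)=\Pr_z[h(w,y,z)=c],\qquad g_{u,c}(x)=\mathbb E_{e=(u,w)\mid u}\,f_{w,c}(x\circ\tilde\pi_e).$$

Conditioned on $u$, the hash values are exchangeable with marginal $\mu(c)=\mathbb Eg_{u,c}$. The first $r$ of them equal $c_1,\dots,c_r$ with probability $\mathbb E\prod_jg_{u,c_j}(X_j)$.

Call $u$ *bad* if $\mathrm{Inf}_\ell(T_\gamma g_{u,c})>\tau$ for some $\ell,c$. If $u$ is not bad, Lemma A.2 shows that its conditional law is within $\delta/4$ of an $a$-near-independent law. It remains to prove $\Pr[u\text{ is bad}]\le\delta/4$, since the four errors then sum to at most $\delta$.

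For $w\in W$, let $\mathcal B_w$ be the set of $b\in[R]$ such that $\mathrm{Inf}_b(T_\gamma f_{w,c})\ge\tau/(2d)$ for some $c$. The influences of $T_\gamma f_{w,c}$ sum to at most $\max_i i\gamma^{2i}\le1/(1-\gamma)$. Hence $|\mathcal B_w|\le B$.

Let $u$ be bad, with witnesses $\ell,c$. Influence is convex, and the influence of a word is at most the sum of the influences of its symbols. Therefore

$$\tau<\mathbb E_{e=(u,w)\mid u}\sum_{b\in\pi_e^{-1}(\ell)}\mathrm{Inf}_b(T_\gamma f_{w,c}).$$

The inner sum is at most $d$, so it is at least $\tau/2$ with probability at least $\tau/(2d)$. In that event, $\mathcal B_w$ meets $\pi_e^{-1}(\ell)$.

Label each bad $u$ with its $\ell$, and each $w$ with a uniform element of $\mathcal B_w$ when this set is non-empty. Label the other vertices arbitrarily. The expected satisfied fraction is at least $\Pr[u\text{ is bad}]\cdot\tau/(2dB)$. It is also at most $s$, which gives $\Pr[u\text{ is bad}]\le\delta/4$. $\square$

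### A.2 CORRESPONDING TO SECTION 4.1: REGRESSION AND LOW-RANK APPROXIMATION

Throughout, $(C_1,\dots,C_k)$ is $a$-near-independent on $[m]^k$, where $a=K/k$ and $k$ is large.

Let $\mathcal F\subseteq[m]^r$ be non-empty, with probability $P_0$ under $\mu^{\otimes r}$. Summing (3.1) and applying Jensen's inequality gives

$$|\mathcal F|^{-ar}P_0^{1+ar}\ \le\ \Pr[(C_1,\dots,C_r)\in\mathcal F]\ \le\ |\mathcal F|^aP_0^{1-a}, \tag{A.1}$$

where the left inequality holds for $ar\le1$.

**Splitting heavy buckets.** Divide each bucket $c$ with $\mu(c)>8/m$ into $\lfloor m\mu(c)/4\rfloor$ pieces. Send each occurrence of $c$ independently to a uniform piece. Each piece has mass in $[4/m,8/m]$. Afterwards there are at most $2m$ buckets, all of mass at most $8/m$.

Splitting can only remove collisions. It also preserves (3.1), since it multiplies both $p$ and the joint probability by the same factor $\alpha\le1$, and $\alpha^{1+ar}\le\alpha\le\alpha^{1-a}$.

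**Lemma A.3.** *If $m\ge2k$, then $\mathbb E\bigl[k-|\{C_1,\dots,C_k\}|\bigr]\ge m^{-O(a)}\Delta(k,m)$.*

*Proof:* Split the heavy buckets, and let $\mu$ denote the new marginal. Let $N_c$ count the occurrences of $c$, and let $P_r(c)=\Pr[C_1=\dots=C_r=c]$. The expectation in the lemma is at least

$$\mathcal L:=\sum_c\mathbb E(N_c-1)_+=\sum_c\sum_{r=2}^k(-1)^r\binom krP_r(c). \tag{A.2}$$

**The independent case.** Replacing $P_r(c)$ by $\mu(c)^r$ in (A.2) gives $\sum_c\psi(\mu(c))$, where $\psi(x)=kx-1+(1-x)^k$. We claim that

$$\sum_c\psi(\mu(c))\ge m\psi(1/m)=\Delta(k,m). \tag{A.3}$$

Put $y=(1-1/m)^{k-1}$. Since $m\ge2k$, we have $y\ge e^{-1/2}>0.6$. The function $\psi$ is convex with $\psi(0)=0$. So it lies above its tangent $\alpha x-\beta$ at $1/m$, where $\alpha=k(1-y)$ and $\beta\ge0$.

For $x\in[4/m,1]$, use convexity of $j\mapsto(1-x)^j$ and the inequality $1-x\le(1-1/m)^4$ to get

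$$\frac{\psi(x)}x=k-\sum_{j=0}^{k-1}(1-x)^j\ \ge\ \frac k2\bigl(1-(1-x)^{k-1}\bigr)\ \ge\ \frac k2(1-y^4)\ \ge\ \alpha.$$

The last step uses $1+y+y^2+y^3\ge2$. Thus each piece contributes at least $\alpha\mu(c)$. Each of the at most $m$ unsplit buckets contributes at least $\alpha\mu(c)-\beta$. The total is at least $\alpha-m\beta=m\psi(1/m)$, which proves (A.3).

**Moderate $m$.** Suppose $a\ln m\le1$. Let $r\ge2$, $x=\mu(c)\le8/m\le1/e$ and $p=x^r$. From (3.1) and $1-e^{-z}\le z$,

$$|P_r(c)-p|\le ar\,p^{1-a}\ln(1/p)=ar^2x^{r(1-a)}\ln(1/x).$$

When $ar>1$, the lower half of this bound follows from $P_r(c)\ge0$.

The last expression increases on $(0,1/e]$, because $r(1-a)\ge1$. It is therefore at most $ar^2(8e/m)^r\ln m$. The total effect on (A.2) is at most

$$2m\,a\ln m\sum_{r\ge2}\frac{r^2(8ek/m)^r}{r!}=O\Bigl(a\ln m\cdot\frac{k^2}m\Bigr).$$

By (A.3) and (4.2), $\mathcal L\ge(1-C'a\ln m)\Delta(k,m)$ for an absolute constant $C'\ge1$. If $a\ln m\le1/(2C')$, this is at least $m^{-2C'a}\Delta(k,m)$.

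**Large $m$.** Suppose $a\ln m>1/(2C')$, so that $m$ is exponential in $k$. Use $(N-1)_+\ge\binom N2-\binom N3$, (3.1) and Jensen's inequality to get

$$\mathcal L\ \ge\ \binom k2(2m)^{-1-4a}-\binom k3\,2m\,(8/m)^{3-3a}.$$

The ratio of the second term to the first is $O(km^{-1+7a})$, which is below $1/2$ for large $k$. Hence $\mathcal L\ge\frac18m^{-4a}\Delta(k,m)$. In this range $8\le m^{2C'a\ln8}$, which finishes the proof. $\square$

**Lemma A.4.** *Let $G\subseteq[m]$ have mass $g=\mu(G)\ge1/2$. The probability that no bucket of $G$ occurs twice is at most $e^{-g^2k^2/2m}+o(1)$, uniformly in $m$, $G$ and the law.*

*Proof:* Consider any sequence of instances with $k\to\infty$. By passing to subsequences, we may assume that $g$ converges and that $k^2/2m\to\lambda\in[0,\infty]$. The case $\lambda=0$ is trivial. The case $\lambda=\infty$ follows from the case of arbitrarily large finite $\lambda$, by adding unused buckets. So assume $0<\lambda<\infty$. Then $m=\Theta(k^2)$ and $a\ln m\to0$.

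Split the heavy buckets, keeping the pieces of $G$ in $G$. Put $p_2=\sum_{c\in G}\mu(c)^2\le8/m$. If the unsplit buckets of $G$ have total mass $g_1$, then

$$p_2\ge\frac{g_1^2}m+\frac{4(g-g_1)}m\ge\frac{g^2}m.$$

Pass to a further subsequence on which $\binom k2p_2$ converges to some $\lambda'$.

Let $Y$ count the pairs of positions that share a bucket of $G$. For fixed $j$, the $j$-th factorial moment of $Y$ is a sum over sequences of $j$ distinct pairs. Each term is the probability that all these pairs collide in $G$.

- There are $(1+o(1))\binom k2^j$ sequences of disjoint pairs. By (A.1) and $a\ln m\to0$, each contributes $(1+o(1))p_2^j$.
- Any other sequence forms a graph with $r\le2j$ vertices and $\chi$ components, where $r\ge2\chi+1$. There are $O(k^r)$ such sequences. By (A.1), each contributes $O(m^{-(r-\chi)})$. Their total is $O(k^{2\chi-r})=o(1)$.

So the $j$-th factorial moment tends to $(\lambda')^j$. By the method of moments, $Y$ converges to a Poisson variable of mean $\lambda'$. Thus $\Pr[Y=0]\to e^{-\lambda'}$, and $\lambda'\ge\lim g^2k^2/2m$. $\square$

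*Proof of* **Theorem 4.1.** Apply Theorems 2.4 and 3.2 with $t=k$, and output the matrices $A_I$ for $I\in\mathcal T$. In the Yes case, use the positions from Part 1 and set all values to $1$. The error is zero by (4.1).

In the No case, first consider a single near-independent law. By (4.1), Lemma A.3 gives (a), and Lemma A.4 with $G=[m]$ gives (b).

For (c), Maclaurin's inequality shows that $k$ independent draws from $\mu$ are most likely to be distinct when $\mu$ is uniform. That probability is at most $e^{-k(k-1)/2m}$. By (A.1) and $a\le1/2$, the $C_j$ are distinct with probability at most $m^Ke^{-k(k-1)/4m}$.

All three bounds pass to mixtures. Moving distance $\delta$ changes probabilities by at most $\delta$ and the average error by at most $k\delta$. Increase $C$ by $1$, and choose $\delta\le\min(1/k,1/(4M))$ small enough to absorb this change in (a) for the finitely many $m\le M$. $\square$

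*Proof of* **Corollary 4.2.** Take the instances of Theorem 4.1 with tuple length $t=\lfloor k/4\rfloor$. Append to each tuple $k-t$ new indices that occur nowhere else.

In the Yes case, the old indices use at most $4t\le k$ buckets. Send the new indices of each tuple to the $k-t$ buckets that this tuple leaves free.

In the No case, zero error requires the first $t$ columns of $SA_I$ to be independent. This holds for at most an $e^{-t^2/2m}+o(1)=e^{-k^2/32m}+o(1)$ fraction. $\square$

*Proof of* **Corollary 4.3.** We may assume $m\le k^2$. By (c) and a union bound, $1/2\le Jk^{2C}e^{-k(k-1)/4m}+1/4$. Hence $m\ge k(k-1)/\bigl(4\ln(4Jk^{2C})\bigr)$. $\square$

### A.3 CORRESPONDING TO SECTION 4.2: SUBSPACE EMBEDDINGS

*Proof of* **Theorem 4.5.** We use the two kinds of test subspace from Li & Liu (2022), placed on our tuples. Put $b=\lfloor1/(2\epsilon)\rfloor\ge1/(4\epsilon)$ and $t=kb$. Apply the reduction with $M=t^2$ and $\delta=1/80$.

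Partition $[t]$ into $k$ groups of size $b$. For each $I\in\mathcal T$ and each $\sigma\in\{\pm1\}^t$, list two matrices:

- the coordinate matrix $A_{(i_1,\dots,i_k)}$;
- the matrix $B_{I,\sigma}$ whose $l$-th column is $b^{-1/2}\sum_{j\in\text{group }l}\sigma_je_{i_j}$.

In the Yes case, a CountSketch with $4t\le2k/\epsilon$ rows and unit values hashes every tuple injectively. It is a $0$-embedding for all these matrices.

In the No case, take $S$ with $m\le k^2/(300\epsilon^2)$ rows. For large $k$, we have $m+1\le t^2/16$. Put $h'(i)=h(i)$ if $v_i^2\ge1-\epsilon$, and $h'(i)=\bot$ otherwise. Define two events, both determined by $h'(I)$.

- $\mathcal F_1$: $h'(i_1)=\bot$. Then $S$ fails on the coordinate matrix.
- $\mathcal F_2$: $h'(i_j)=h'(i_{j'})\ne\bot$ for some $j,j'$ in different groups.

On $\mathcal F_2$, an off-diagonal entry of $(SB_{I,\sigma})^\top SB_{I,\sigma}$ is a multilinear polynomial in $\sigma$. Its coefficient of $\sigma_j\sigma_{j'}$ has magnitude at least $(1-\epsilon)/b>\epsilon$. For any choice of the other signs, at least one of the four choices of $(\sigma_j,\sigma_{j'})$ makes the entry exceed $\epsilon$ in magnitude.

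The fraction of the training set on which $S$ fails is therefore at least

$$\tfrac12\Pr[\mathcal F_1]+\tfrac18\Pr[\mathcal F_2]. \tag{A.4}$$

Consider one near-independent law on $([m]\cup\{\bot\})^t$. If $\mu(\bot)\ge1/2$, then (A.4) is at least $1/4$.

Otherwise, apply Lemma A.4 with tuple length $t$ and $G=[m]$. A collision outside $\bot$ occurs with probability at least $1-e^{-2}-o(1)\ge4/5$. A uniform permutation of the positions puts a given pair in different groups with probability at least $1-1/k$. By exchangeability, $\Pr[\mathcal F_2]\ge\frac45(1-1/k)\ge1/2$.

So (A.4) is at least $1/16$ for every near-independent law. For the training set, it is at least $1/16-\delta=1/20$. $\square$

### A.4 CORRESPONDING TO SECTION 4.3: ARBITRARY SPARSITY

*Proof of* **Theorem 4.6.** Apply the reduction with $t=\max(t_0,\lceil2Kk\ln M/\eta\rceil)$ and $\delta=\eta/2$. Keep the first $k$ entries of each tuple. The Yes case follows from Part 1 of Theorem 3.2, with $4t$ rows.

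In the No case, let $h(i)\in[M]$ identify the $i$-th column of $S$. Consider one near-independent law in the resulting mixture. Let $P$ be the law of its first $k$ entries, and let $p(c)=\prod_{j\le k}\mu(c_j)$.

Whenever $P(c)>p(c)$, (3.1) gives

$$P(c)-p(c)\le P(c)\ln\frac{P(c)}{p(c)}\le aP(c)\ln\frac1{p(c)}.$$

Every coordinate of $P$ has law $\mu$. Summing over $c$, the distance between $P$ and $\mu^{\otimes k}$ is at most

$$ak\sum_{x\in[M]}\mu(x)\ln\frac1{\mu(x)}\le ak\ln M\le\frac\eta2.$$

To draw $\tilde S$, pick a component of the mixture, and then pick all $n$ columns independently according to its marginal $\mu$. Any $k$ columns of $\tilde S$ at distinct indices then have a law within $\eta/2+\delta=\eta$ of the law of $SA_I$. $\square$

### A.5 CORRESPONDING TO SECTION 5: THE MATCHING LEARNER

*Proof of* **Proposition 5.1.** Join two indices if they occur in a common tuple. The promised sketch properly colors this graph with $4k$ colors. Mapping the colors to the vertices of a regular simplex gives unit vectors with inner product $-1/(4k-1)$ on every edge. Semidefinite programming therefore finds, in polynomial time, unit vectors with inner product at most $-1/(4k)$ on every edge.

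A random hyperplane through the origin leaves the ends of an edge on the same side with probability at most $\frac12\bigl(1-\frac1{2\pi k}\bigr)$. Draw $j=\lfloor\frac12\log_2m\rfloor$ independent hyperplanes. Give each of the $2^j$ sign patterns its own $\lfloor m/2^j\rfloor$ buckets. Hash each index uniformly among the buckets of its pattern, and set all values to $1$.

An edge collides with probability at most $e^{-j/(2\pi k)}/(m-\sqrt m)$. The error on a tuple is at most its number of colliding pairs. By (4.2) and $m\ge k^2$, the expected error is at most

$$\binom k2\frac{e^{-j/(2\pi k)}}{m-\sqrt m}\ \le\ e^{-j/(2\pi k)+O(1/k)}\,\Delta(k,m)\ \le\ m^{-c/k}\Delta(k,m)$$

for an absolute constant $c>0$ and all large $k$. $\square$
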